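# A Short Regret Proof for Cooperative Bandits with Asynchronous Agents and Constrained Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the cooperative bandit problem of Yang et al. (NeurIPS 2021), in which $M$ agents act at different rates, may pull any of $K$ arms, and observe rewards only on their local arms. The main theorem of that work is a regret bound for the algorithm `AAE-LCB`. We show that the bound cannot be proved as printed: it miscounts the agents that pull an arm without observing it, and no algorithm satisfies it. We then give a short, self-contained proof of the corrected bound, in a stronger form and with no loss in the leading constants. The proof follows a single sample path and takes one expectation at the end. It also shows that, with confidence schedule $\delta_t=1/t$, the printed bound does hold on each fixed instance for all sufficiently large horizons.

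## 1 Introduction

In a stochastic multi-armed bandit, a learner chooses repeatedly among arms with unknown reward distributions and is judged by its regret against the best arm. Upper confidence bounds [2] and arm elimination [3] are two classical ways to keep the regret logarithmic in the horizon.

Both methods extend to teams of agents that share observations. Prior work covers agents that seek the best arm in their own subsets [4], agents with irregular decision times [5], and agents with restricted arm access on a directed network [6]. A related line of work shows that a learner relying on samples it does not pay for can have regret independent of the horizon [7, 8].

In this paper, we consider the feedback-constrained model `FC-CMA2B` of Yang et al. [1]. Every agent competes with the globally best arm, even if it cannot observe that arm. The main result of [1], their Theorem 2, bounds the regret of `AAE-LCB`. We know of no other proof of that result and no published correction.

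The argument in [1] consists of two regret analyses. For local pulls, it bounds the smaller of two expected sample counts and then compares the two counts at the horizon. For external pulls, it derives a time after which mistakes stop. We need neither the minimum of expectations nor the comparison of final counts. Once an arm has been sampled enough, any further pull of it, local or external, certifies that the *optimal* arm has few samples. A single deadline inequality therefore covers all such pulls.

**Contributions.** Our results are the following.

*A counterexample to the printed bound.* We give three-armed instances on which every algorithm has regret $\Omega(M^4)$, while the bound of [1] is $O(M^3\log M)$. The statement must therefore be changed.

*A short proof of the corrected bound.* We prove a bound for the same algorithm, all instances, all horizons and all confidence schedules. It implies the bound of [1] with the miscounted rate and the remainder term corrected. The only outside result used in its proof is Hoeffding's inequality.

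*The printed bound for large horizons.* For $\delta_t=1/t$, the action rates affect only an additive constant. The printed inequality then holds verbatim once $T$ is large enough.

Several ingredients are borrowed. From [1] we keep the comparison of gaps with confidence widths, the count of decisions made on faulty intervals, and the idea that the optimal arm receives a $1/K$ share of its holders' pulls. Counting pulls below a sample threshold is standard [2], as is the allowance for simultaneous pulls (see [5]). Controlling a pessimistic choice by the width of the optimal arm is familiar from offline bandits [9], and integrating over gap levels is familiar from combinatorial bandits [10].

## 2 Problem Setup

**The `FC-CMA2B` model.** There is a set $\mathcal A$ of $M$ agents and a set $\mathcal K$ of $K$ arms. Each pull of arm $i$ yields an independent Bernoulli reward with mean $\mu(i)$. Agent $j$ has action rate $\theta_j=1/\omega_j$, where $\omega_j$ is a positive integer, and pulls one arm $I_t^j$ in each round of

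$$\mathcal T_j:=\{\omega_j,2\omega_j,\dots\}\cap[1,T].$$

The pull is *local* if the arm lies in the agent's set $\mathcal K_j\subseteq\mathcal K$, and *external* otherwise. The reward of a local pull is known to all agents from the next round on. The reward of an external pull is never observed. Every arm is local to some agent.

Fix an optimal arm $i^*$ and let $\Delta_i:=\mu(i^*)-\mu(i)$. The expected aggregate regret is

$$\mathbb E[R_T]=\mathbb E\Big[\sum_{j\in\mathcal A}\sum_{t\in\mathcal T_j}\Delta_{I_t^j}\Big].$$

We assume that some arm is suboptimal, since the regret is otherwise zero. In particular, $K\ge2$.

**Additional notation.** Let $\Delta_{\min}$ be the smallest positive gap, and define

$$\mathcal A_i:=\{j:i\in\mathcal K_j\},\qquad \Theta_i:=\sum_{j\in\mathcal A_i}\theta_j,\qquad \Theta:=\sum_{j\in\mathcal A}\theta_j,\qquad M_*:=|\mathcal A_{i^*}|.$$

## 3 The Algorithm

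`AAE-LCB` [1] has parameters $\alpha>2$ and $\delta_t\in(0,1]$. Let $\delta$ be the smallest $\delta_t$ over all decision rounds, and write $\Lambda:=\alpha\log\delta^{-1}$.

Let $n_t(i)$ be the number of local pulls of arm $i$ before round $t$, and let $\hat\mu_t(i)$ be their mean reward. All agents know these values and compute

$$w_t(i):=\sqrt{\frac{\alpha\log\delta_t^{-1}}{2n_t(i)}},\qquad L_t(i):=\hat\mu_t(i)-w_t(i),\qquad U_t(i):=\hat\mu_t(i)+w_t(i).$$

An unobserved arm has $w_t(i)=U_t(i)=\infty$ and $L_t(i)=-\infty$. Let $b_t:=\max_{i\in\mathcal K}L_t(i)$. Arm $i$ is a *candidate* if $U_t(i)\ge b_t$, that is, if no other interval lies entirely above its own. (This is the rule described in the text of [1, Section 3.1]. Equation (2) there has the two empirical means interchanged.) Ties below are broken arbitrarily.

**Stage 1: local arms.** An agent that has a local candidate pulls its least observed local candidate.

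**Stage 2: external arms.** Otherwise, it pulls the external arm with the largest $L_t(i)$. An arm attaining $b_t$ is always a candidate, so here it must be external. Hence the pulled arm satisfies $L_t(i)=b_t$.

## 4 Regret Results

After regrouping its maximum, Theorem 2 of [1] asserts that $\mathbb E[R_T]$ is at most

$$\sum_{i:\Delta_i>0}\frac{\Lambda}{\Delta_i}\left(8\max\Big\{1,\frac{K\Theta_i}{\Theta_{i^*}}\Big\}+\frac{4K\Theta_i}{\Theta_{i^*}}\right)+2\Big(1+\frac{\Theta_i}{\Theta_{i^*}}\Big)\sum_{j\in\mathcal A}\sum_{t\in\mathcal T_j}\sum_{k\in\mathcal K_j}t\,\Theta_k\,\delta_t^\alpha. \tag{1}$$

The term $4K\Theta_i/\Theta_{i^*}$ is meant to pay for external pulls of arm $i$. However, those pulls are made by the agents *outside* $\mathcal A_i$, whose total rate is $\Theta-\Theta_i$. Our first result shows that this error cannot be avoided by a different proof or a different algorithm. It applies whether the index $i$ in the last term of (1) is fixed, maximized over, or summed over.

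**Theorem 1 (The Printed Bound Is Unattainable)** *For each integer $m\ge2$, there are two instances with $K=3$, $M=m+2$ and $T=m^6$ such that every algorithm satisfies*

$$\mathbb E[R_T]\ge\frac{\Theta}{144\,\Theta_{i^*}\Delta_{\min}}\ge\frac{m^4}{24}$$

*on at least one of them. On both, the expression (1) is $O(m^3\log m)$ for fixed $\alpha>2$ and any schedule with $1/T\le\delta_t\le1/t$.*

In these instances, two agents hold two nearly tied arms, and the other $m$ agents must guess between those arms without being able to sample them. The details are in Appendix A.1.

To state the upper bound, let $c_{ij}:=8$ if $i\in\mathcal K_j$ and $c_{ij}:=2$ otherwise, and define

$$H_j:=\min\Big\{\frac{16}{\Delta_{\min}},\ \sum_{i:\Delta_i>0}\frac{c_{ij}}{\Delta_i}\Big\},\qquad q:=\sum_{j\in\mathcal A}\sum_{t\in\mathcal T_j}\sum_{k\in\mathcal K}t\,\Theta_k\,\delta_t^\alpha,\qquad B:=KM+\frac{\Theta}{\Theta_{i^*}}(KM_*+q).$$

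**Theorem 2 (Expected Regret of `AAE-LCB`)** *For every instance, horizon and confidence schedule,*

$$\mathbb E[R_T]\le\sum_{i:\Delta_i>0}\frac{8\Lambda}{\Delta_i}+\frac{K\Lambda}{\Theta_{i^*}}\sum_{j\notin\mathcal A_{i^*}}\theta_jH_j+B.$$

**Corollary 1 (Corrected Form of (1))** *In the same generality,*

$$\mathbb E[R_T]\le\sum_{i:\Delta_i>0}\frac{\Lambda}{\Delta_i}\left(8\max\Big\{1,\frac{K\Theta_i}{\Theta_{i^*}}\Big\}+\frac{4K(\Theta-\Theta_i)}{\Theta_{i^*}}\right)+B.$$

**Corollary 2 (Large Horizons)** *Let $\delta_t=1/t$, so that $\Lambda\le\alpha\log T$. For each instance and each $\alpha>2$, there is a constant $C$ independent of $T$ such that*

$$\mathbb E[R_T]\le\sum_{i:\Delta_i>0}\frac{8\Lambda}{\Delta_i}+C.$$

*Consequently, the bound (1) holds as printed for all sufficiently large $T$.*

Theorem 2 is proved in Section 4.1, and the corollaries in Section 4.2. The middle term of Theorem 2 is at most $16K\Lambda\Theta/(\Theta_{i^*}\Delta_{\min})$, which matches Theorem 1 on its instances up to a logarithmic factor. When every agent holds $i^*$, this term vanishes, and the leading term improves on Corollary 1 by a factor of order $K$.

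The remainder $B$ differs from the last term of (1) in three ways.

- Its prefactor uses $\Theta$, because any agent may have to wait for the optimal arm to be sampled.
- The sum $q$ runs over all arms, because decisions also depend on the intervals of external arms.
- It includes a cost for simultaneous pulls. Appendix A.2 shows that a cost of order at least $M$ is unavoidable.

Like the printed remainder, $B$ is bounded independently of $T$ when $\delta_t\le1/t$, since then $q\le M\sum_k\Theta_k\sum_{t\ge1}t^{1-\alpha}$.

### 4.1 A Proof for Theorem 2

We use one counting fact twice.

**Lemma 1** *For any set $S$ of agents, arm $i$ and real $x\ge0$, the agents in $S$ make at most $x+|S|$ local pulls of $i$ in rounds $t$ with $n_t(i)\le x$.*

Indeed, let $t$ be the last round containing such a pull. The earlier pulls are all counted in $n_t(i)\le x$, and round $t$ contains at most $|S|$ more.

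Call round $t$ *good* if $U_t(i^*)\ge\mu(i^*)$ and $L_t(i)\le\mu(i)$ for all $i\ne i^*$. In a good round, every lower bound is at most $U_t(i^*)$, so $i^*$ is a candidate. Let $Q$ be the number of pulls made in rounds that are not good, and set

$$t_0:=\frac{KM_*+Q}{\Theta_{i^*}}.$$

Steps 1 to 3 hold on every sample path.

*Step 1: the optimal arm is sampled steadily.* Fix $t\le T$. The agents in $\mathcal A_{i^*}$ make at least $t\Theta_{i^*}-M_*$ pulls before round $t$, and all but at most $Q$ of these fall in good rounds. In a good round $s<t$, such an agent has $i^*$ as a local candidate, so it pulls a local arm $i$ with

$$n_s(i)\le n_s(i^*)\le n_t(i^*).$$

Arm $i^*$ receives at most $n_t(i^*)$ of these pulls. By Lemma 1, each other arm receives at most $n_t(i^*)+M_*$. Thus $t\Theta_{i^*}-M_*-Q\le Kn_t(i^*)+(K-1)M_*$, which rearranges to

$$t\le t_0+\frac{K\,n_t(i^*)}{\Theta_{i^*}}. \tag{2}$$

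*Step 2: every mistake either explores or meets a deadline.* Suppose agent $j$ pulls a suboptimal arm $i$ in a good round $t$. Call the pull *exploring* if it is local and $n_t(i)\le8\Lambda/\Delta_i^2$, and *waiting* otherwise. For a waiting pull,

$$\mu(i^*)-2w_t(i^*)\le L_t(i^*)\le b_t\le\begin{cases}U_t(i)\le\mu(i)+2w_t(i)\le\mu(i)+\Delta_i/2,& i\in\mathcal K_j,\\[2pt] L_t(i)\le\mu(i),& i\notin\mathcal K_j.\end{cases} \tag{3}$$

So $w_t(i^*)$ is at least $\Delta_i/4$ or $\Delta_i/2$, respectively, and hence $n_t(i^*)\le c_{ij}\Lambda/\Delta_i^2$. By (2), the pull occurs at a time

$$t\le t_0+\frac{K\Lambda}{\Theta_{i^*}}\cdot\frac{c_{ij}}{\Delta_i^2}. \tag{4}$$

Agents in $\mathcal A_{i^*}$ make no waiting pulls. Their pulls in good rounds are local with $n_t(i)\le n_t(i^*)$, whereas a local waiting pull has $n_t(i^*)\le8\Lambda/\Delta_i^2<n_t(i)$.

*Step 3: summing the gaps.* Pulls outside good rounds cost at most $Q$. By Lemma 1, the exploring pulls of arm $i$ cost at most $8\Lambda/\Delta_i+M$.

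The waiting pulls of agent $j$ cost $\int_0^1W_j(x)\,dx$, where $W_j(x)$ counts those with gap at least $x$. Agent $j$ makes at most $\theta_j\tau$ pulls by any time $\tau$, so (4) gives

$$\int_0^1W_j(x)\,dx\le\theta_jt_0+\frac{\theta_jK\Lambda}{\Theta_{i^*}}\int_0^1\max_{i:\Delta_i\ge x}\frac{c_{ij}}{\Delta_i^2}\,dx,$$

where an empty maximum is zero. The last integral is at most $H_j$. Replacing the maximum by a sum gives $\sum_{i:\Delta_i>0}c_{ij}/\Delta_i$, and replacing it by $8/\max\{x,\Delta_{\min}\}^2$ gives at most $16/\Delta_{\min}$. Adding the three costs and using $Q+(\Theta-\Theta_{i^*})t_0\le\Theta t_0$, we obtain

$$\sum_{j\in\mathcal A}\sum_{t\in\mathcal T_j}\Delta_{I_t^j}\le\sum_{i:\Delta_i>0}\frac{8\Lambda}{\Delta_i}+\frac{K\Lambda}{\Theta_{i^*}}\sum_{j\notin\mathcal A_{i^*}}\theta_jH_j+KM+\Theta t_0. \tag{5}$$

*Step 4: taking the expectation.* Draw an i.i.d. reward sequence for each arm in advance, and let successive local pulls reveal it, ordering simultaneous pulls by agent. Hoeffding's inequality [11] states that the average of $s$ i.i.d. variables in $[0,1]$ exceeds its mean by more than $a\ge0$ with probability at most $e^{-2sa^2}$, and likewise for falling short.

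If round $t$ is not good, then for some arm $k$ and some $1\le s\le t\Theta_k$, the average of the first $s$ rewards of $k$ deviates by more than $\sqrt{\alpha\log\delta_t^{-1}/(2s)}$. The deviation is downward if $k=i^*$ and upward otherwise. A union bound gives probability at most $\sum_kt\Theta_k\delta_t^\alpha$. Summing over all decisions yields $\mathbb E[Q]\le q$, and the expectation of (5) is the theorem. $\square$

### 4.2 Proofs for the Corollaries

*Corollary 1.* Bound $H_j$ by $\sum_{i:\Delta_i>0}c_{ij}/\Delta_i$ in Theorem 2. Since $8\le4K=\frac{K}{\Theta_{i^*}}\sum_{j\in\mathcal A_{i^*}}4\theta_j$, the coefficient of $\Lambda/\Delta_i$ satisfies

$$8+\frac{K}{\Theta_{i^*}}\sum_{j\notin\mathcal A_{i^*}}\theta_jc_{ij}\le\frac{K}{\Theta_{i^*}}\sum_{j\in\mathcal A}\theta_j\max\{c_{ij},4\}=\frac{8K\Theta_i+4K(\Theta-\Theta_i)}{\Theta_{i^*}}.\qquad\square$$

*Corollary 2.* By (3), a waiting pull in round $t$ has $w_t(i^*)\ge\Delta_{\min}/4$, and so $n_t(i^*)\le8\alpha\log t/\Delta_{\min}^2$. Put $a:=8\alpha K/(\Theta_{i^*}\Delta_{\min}^2)$. Then (2) gives

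$$t\le t_0+a\log t\le t_0+a\sqrt t\le t_0+\frac{a^2+t}{2}.$$

Hence there are at most $\Theta(2t_0+a^2)$ waiting pulls. Counting the other pulls as in Step 3,

$$\mathbb E[R_T]\le\sum_{i:\Delta_i>0}\frac{8\Lambda}{\Delta_i}+KM+q+\Theta\big(2\,\mathbb E[t_0]+a^2\big).$$

Both $q$ and $\mathbb E[t_0]$ are bounded independently of $T$, which proves the first claim. Every $\Theta_i$ is positive, so (1) exceeds $\sum_{i:\Delta_i>0}8\Lambda/\Delta_i$ by at least a fixed positive multiple of $\Lambda$. Since $\Lambda\to\infty$ with $T$, the second claim follows. $\square$

## 5 Conclusion and Future Directions

We showed that the regret bound of [1] is false as printed, and proved a strengthened form of its correction from one counting fact and one deadline inequality.

Our analysis leaves two questions open. Theorem 1 shows that the dependence on $\Theta/(\Theta_{i^*}\Delta_{\min})$ is necessary, but we do not claim that the accompanying factor $K\Lambda$, or the remainder $B$, is optimal. We also treated only the model of the main theorem of [1], which has no communication delay. The delayed bound in its supplement reduces to (1) at zero delay, so it too needs a correction.

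## A Supplementary Proofs

### A.1 A Proof for Theorem 1

We use Le Cam's two-point method and Pinsker's inequality $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P,P')/2}$; see [12, Chapter 2].

*The instances.* All agents have rate 1 and one local arm. One agent holds arm 1, one holds arm 2, and $m$ agents hold arm 3. Let $\varepsilon:=1/(6m^3)$, and let the two vectors of means be

$$\mu_\pm:=\big(\tfrac12\pm\varepsilon,\ \tfrac12,\ 0\big).$$

In both instances, $\Theta=m+2$, $\Theta_{i^*}=1$ and $\Delta_{\min}=\varepsilon$.

*The regret.* Arm 1 is observed at most $T$ times. All actions are therefore functions of the first $T$ entries of its reward sequence, together with independent randomness that has the same law in both instances. The KL divergence between the two laws of these entries is

$$T\cdot2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{8T\varepsilon^2}{1-2\varepsilon}\le12T\varepsilon^2=\frac13.$$

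By Pinsker's inequality, their total variation distance is below $1/2$. Hence, for every agent $j$ and round $t$,

$$\mathbb P_+(I_t^j\ne1)+\mathbb P_-(I_t^j=1)\ge\tfrac12.$$

Each of these events costs at least $\varepsilon$ in its own instance. Summing over all $(m+2)T$ decisions, one of the two expected regrets is at least

$$\frac{(m+2)T\varepsilon}{4}=\frac{m+2}{144\,\varepsilon}\ge\frac{m^4}{24}.$$

*The value of (1).* We have $\Lambda\le6\alpha\log m$. The arm with gap $\varepsilon$ contributes $36\Lambda/\varepsilon=216\Lambda m^3$. Arm 3 has gap at least $1/2$ and contributes at most $72\Lambda m$. The triple sum is at most $(m^2+2)\sum_{t\ge1}t^{1-\alpha}$, and its prefactor is at most $2(m+5)$ even when summed over all three arms. The total is $O(m^3\log m)$. $\square$

### A.2 The Cost of Simultaneous Pulls

Take two arms with means 0 and 1, both local to each of $M$ agents of rate 1. No observation is available in the first round. For one of the two labelings of the arms, any algorithm therefore has expected regret at least $M/2$ in that round alone.

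With $T=M$ and $\delta_t=T^{-2}$, we have $\Lambda=2\alpha\log M$, and the triple sum in (1) is at most $2M^{4-2\alpha}\le2$. Thus (1) is $O(\log M)$, and it remains so after the rate $\Theta_i$ is corrected. A bound valid for all schedules therefore needs an additive term of order at least $M$.
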